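# FedSPR: Federated Safe-Plan Routing and the Price of Immunity to Cross-Client Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients share a prompt router, scores manipulated at some clients can degrade routing at the others. We ask what it costs to make a router *immune*: every unaffected client must have regret at most $L$, however many other clients are attacked and however large the attack. The cost is the federation's regret when no attack occurs. We study $N$ clients, $T$ rounds, affine utilities in $d$ features, and independent queries from known client-specific distributions. For $L\ge\sqrt T$, we identify a program that lower-bounds this cost on every instance. A single router, FedSPR, matches it up to $\widetilde O(d^2)$ factors in cost and immunity level, plus the ordinary cost of federated learning. It is not designed to be computationally efficient. We then evaluate the worst case for fixed $d\ge3$, long horizons, and $L$ near the regret of learning alone. Corruption of either sign leaves no gain from collaboration, up to logarithms. If scores can only be inflated and the clients are identically distributed, the optimal cost with $K$ prompts is $\widetilde\Theta_d\big((\sqrt N+\min\{K,N^{(d-2)/(d+2)}\})\sqrt T\big)$. For large libraries, such immunity preserves the full collaborative rate exactly when $d\le6$.

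## 1 Introduction

A prompt router learns from evaluator scores which prompt to use for each query, and it learns faster when clients pool their scores. Anonymous (2027) showed that pooling also spreads evaluator manipulation to clients whose own scores are sound, an effect they call *cross-client evaluation contamination*. Their router, FedPTR, weights each observation before its score is seen. Its federation-wide guarantee assumes a corruption budget of at most $\sqrt{NT}$, and its bound for unaffected clients grows with the corruption injected elsewhere.

An unaffected client has another option. By leaving the federation it obtains regret $\widetilde O(d\sqrt T)$ under every attack. It is therefore natural to ask for a bound on unaffected clients that has no corruption term at all, from a router that still benefits from pooling when nobody is attacked.

The two goals conflict because a client cannot check advice about a prompt without serving it. The direction of the manipulation matters here. Well-known attacks on LLM judges raise scores (Raina et al., 2024; Zheng et al., 2025). Under such attacks, a low score reported elsewhere is still evidence that a prompt is poor, although a high score proves nothing. A shared representation makes this evidence hard to use, since linear extrapolation can give an inflated score a negative coefficient.

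We capture this with an asymmetric measure of evidence. A client counts its own observations in both directions and other clients' observations in one. A joint routing plan is *safe* if it gathers evidence against every utility function under which some client would suffer. FedSPR is optimistic among safe plans, and it reverts to local learning when the scores become inconsistent.

The paper makes three contributions, all for affine utilities and known query distributions.

1. For $L\ge\sqrt T$, the cost of the cheapest safe plans lower-bounds the attack-free regret of every immune router, on every instance of every federation. FedSPR attains this cost up to $\widetilde O(d^2)$ factors in both criteria and an additive $\widetilde O(d\sqrt{NT}+dN)$ (Theorem 1).
2. For fixed $d\ge3$, equal-sized client cohorts and long horizons, we determine the worst-case trade-off up to logarithms in the numbers of clients, cohorts and prompts (Theorem 2).
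3. In that regime, we determine when the corruption term can be removed without losing the $\sqrt{NT}$ rate. It cannot be under signed corruption. Under inflation, with one cohort and large libraries, it can be exactly up to dimension six.

## 2 Related Work

**Learning under corrupted feedback.** Near-optimal budget-dependent regret is known for several linear bandit models (Bogunovic et al., 2021; He et al., 2022; Liu et al., 2024; Di & Gu, 2026). FedPTR builds on the weighting of He et al. (2022). Feng et al. (2020) show that standard algorithms for independent arms withstand budgeted upward manipulation, and we use their observation that inflation preserves upper confidence bounds. These results concern the learner whose feedback is corrupted. We allow an unlimited budget and bound the harm to other learners.

**Collaboration with untrusted participants.** With an adversarial minority of fraction $\alpha$, Mitra et al. (2022) obtain regret $\widetilde O((\alpha+N^{-1/2})\sqrt{dT})$ per honest agent. Kwon et al. (2022) study policy learning with an adversarial minority. Christiano (2016) tolerates a dishonest majority under full information, where checking advice requires no exploration. The closest trade-offs to ours are the Pareto frontiers of Lattimore (2015) and Cutkosky et al. (2022) for one learner with an untrusted hint. Our two-prompt bound for signed corruption is essentially their argument applied to each client. To our knowledge, the instance-wise characterization and the frontier under inflation are new.

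**Information programs and convex approximation.** Minimizing regret subject to ruling out alternatives goes back to Graves & Lai (1997). Our safety condition has the form of the constrained decision-estimation coefficient of Foster et al. (2023), with a different, asymmetric divergence for each client. To evaluate it we use inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), mean features of policies (Hanna et al., 2023), and barycentric spanners (Awerbuch & Kleinberg, 2004). We also use the polytope approximations of Dudley (1974) and Bronshtein & Ivanov (1975), which underlie small $\varepsilon$-kernels (Agarwal et al., 2004).

## 3 Threat Model and Immune Prompt Routing

**Routing system.** There are $N$ clients and $T$ synchronous rounds, and $Q=NT$. In round $t$, client $i$ independently draws a query $q_{t,i}$ from a finitely supported distribution $\mathcal D_i$. It serves a prompt $P_{t,i}$ from its library $\mathcal P_i$, where $|\mathcal P_i|\le K$. Features satisfy $\phi(q,P)\in\mathbb R^d$ and $\|\phi\|\le1$. We write $\psi=(1,\phi)$, so $d$ does not count the intercept. The trusted utility $\mu$ is an unknown member of

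$$\mathcal F=\{f=\langle\theta,\psi\rangle:\ \|\theta\|\le1,\ f\in[1/4,3/4]\text{ on all available pairs}\}.$$

Utilities in $[0,1]$ are brought into this range by mapping each score $r$ to $(1+2r)/4$.

A *federation* consists of the distributions, libraries and features, and it is known to the router. A *router* is any randomized rule that selects prompts from the current queries and all clients' earlier observations.

**Evaluation attacks.** Serving a prompt generates an independent clean score $r_{t,i}\in[0,1]$ with mean $\mu(q_{t,i},P_{t,i})$. Its law may depend on $t$, $i$, the query and the prompt. The router sees $\widetilde r_{t,i}\in[0,1]$.

The adversary fixes an arbitrary set of affected clients. At unaffected clients, $\widetilde r_{t,i}=r_{t,i}$. At affected clients, the adversary chooses $\widetilde r_{t,i}$ after seeing everything generated so far, with no budget. We consider two threat models, and the router knows which one applies:

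- *Signed corruption* ($\sigma=0$) places no further restriction on the adversary.
- *Inflation* ($\sigma=1$) requires $\widetilde r_{t,i}\ge r_{t,i}$.

**Objective.** The regret of client $j$ is

$$R_j=\mathbb E\sum_{t=1}^T\Big(\max_{P\in\mathcal P_j}\mu(q_{t,j},P)-\mu(q_{t,j},P_{t,j})\Big).$$

A router is *$L$-immune* if $R_j\le L$ for every utility, score law and attack, and every unaffected $j$. The empty attack is included. The *clean regret* $R^{\rm clean}(\mu)$ is $\sum_jR_j$ without an attack, maximized over score laws.

We write $C,c$ for positive universal constants and $C_d$ for constants depending on $d$. A tilde hides powers of $\log(2Q)$, and a subscript $d$ hides factors depending only on $d$.

## 4 Motivating Observation

The following calculation is informal, and Appendix C.3 makes it exact. All clients have a default prompt of utility $1/2$, together with prompts $z=1,\dots,m$ whose features are rescalings of $(1,z,z^2)$. Compare the utilities

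$$f(z)=\tfrac12-\eta,\qquad g_y(z)=\tfrac12+\eta-2\eta(z-y)^2 .$$

The default is optimal under $f$, and prompt $y$ is optimal under $g_y$. When $\eta$ is a large multiple of $L/T$, an immune client must rule out every $g_y$ before settling on the default.

Since $g_y\le f$ away from $y$, inflation makes $g_y$ look like $f$ on every other prompt. Suppose the federation spreads $M$ trials evenly over clients and prompts. The trials of $y$ carry information of order $M\eta^2/m$. The client's own trials carry at most order $M\eta^2m^4/N$. At $m=N^{1/5}$, both are small unless $M\gtrsim N^{1/5}/\eta^2$, which costs clean regret of order $N^{1/5}T/L$.

Pooled evidence is thus plentiful but does not extrapolate, while local evidence extrapolates but is scarce. The price of immunity is set by the best combination of the two.

## 5 FedSPR: Optimism over Safe Plans

### 5.1 Safe Plans

A *plan* $p=(p_1,\dots,p_N)$ gives each client a randomized map from queries to prompts. Let $\mathbb E_{p_i}$ denote expectation over $q\sim\mathcal D_i$ and $P\sim p_i(\cdot\mid q)$. Define

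$$V_i(f)=\mathbb E_{q\sim\mathcal D_i}\max_{P\in\mathcal P_i}f(q,P),\qquad \Delta_i(f,p)=V_i(f)-\mathbb E_{p_i}f .$$

Suppose the federation believes $f$, the truth is $g$, and only client $j$ is unaffected. The evidence per round that the adversary cannot erase is

$$I_j(f,g;p)=\underbrace{\mathbb E_{p_j}(g-f)^2}_{\text{local, two-sided}}+\ \sigma\underbrace{\sum_{i\ne j}\mathbb E_{p_i}(g-f)_+^2}_{\text{federated, one-sided}},\tag{1}$$

where $x_+^2=(\max\{x,0\})^2$. A plan is *$(n,\ell)$-safe for $f$* if, for all clients $j$ and all $g\in\mathcal F$,

$$n\,I_j(f,g;p)\le\tfrac1{100}\quad\Longrightarrow\quad n\,\Delta_j(g,p)\le\ell.\tag{2}$$

The *price of immunity* at $f$ is

$$\Gamma(f,\ell)=\max_{1\le n\le T}\ \inf\Big\{n\sum_i\Delta_i(f,p):\ p\text{ is }(n,\ell)\text{-safe for }f\Big\},\tag{3}$$

with $\inf\emptyset=\infty$.

### 5.2 Local–Federated Tests and the Router

For each $f\in\mathcal F$, let $\mathcal H(f)$ contain the following functions of $(i,q,P)$, for all $g\in\mathcal F$ and all clients $j$:

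$$g-f,\qquad (g-f)_+,\qquad (g-f)\mathbf 1[i=j].$$

With $p_s$ the plan used in round $s$, set

$$S_t(h)=\sum_{s\le t}\sum_i\mathbb E_{p_{s,i}}h^2,\qquad Z_t(f,h)=\sum_{s\le t}\sum_i h(i,q_{s,i},P_{s,i})\big(\widetilde r_{s,i}-f(q_{s,i},P_{s,i})\big).$$

Let $\beta=Cd\log(2Q)\ge1$ for a sufficiently large $C$. Starting from $\mathcal F_0=\mathcal F$, the server keeps the candidates

$$\mathcal F_t=\{f\in\mathcal F_{t-1}:\ Z_t(f,h)\le S_t(h)/2+\beta\ \text{ for all }h\in\mathcal H(f)\}.\tag{4}$$

It also keeps the matrix $M_t=\mathrm{Id}+\sum_{s\le t}\sum_i\mathbb E_{p_{s,i}}\psi\psi^\top$.

**FedSPR($\ell$).** Set $A=\lceil10400\beta\rceil$ and the scale $n=1$, and proceed in blocks.

1. At the start of a block, after round $t_0$, consider all pairs $(f,p)$ with $f\in\mathcal F_{t_0}$ and $p$ being $(n,\ell)$-safe for $f$. Choose one that maximizes $\sum_i\mathbb E_{p_i}f$ to within $1/T$.
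2. Play $p$. After each round $t$, end the block if $\det M_t>2\det M_{t_0}$. Otherwise, if $t-t_0=An$, end the block, call it *complete*, and double $n$.
3. *Fall back* as soon as $\mathcal F_t$ is empty, or contains $f,f'$ with $S_t(f-f')>32\beta$, or Step 1 finds no pair. From then on, each client runs a fresh copy of OFUL on its own data.

OFUL and the determinant rule are from Abbasi-Yadkori et al. (2011). Under our boundedness assumptions, their Theorem 3 gives a single uncorrupted learner expected regret $O(d\sqrt T\log 2T)$.

### 5.3 Theoretical Guarantees

**Theorem 1 (price of immunity on every instance).** *Fix any federation as in Section 3, and either threat model.*

*(a) If $L\ge\sqrt T$, every $L$-immune router satisfies $R^{\rm clean}(f)\ge\Gamma(f,8L)$ for every $f\in\mathcal F$.*

*(b) If $\ell\ge\sqrt T$, then FedSPR($\ell$) is $Cd^2\log^2(2Q)\,\ell$-immune, and for every $f\in\mathcal F$,*

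$$R^{\rm clean}(f)=\widetilde O\big(d^2\,\Gamma(f,\ell)+d\sqrt{NT}+dN\big).$$

Appendices A and B give the proofs. With $\ell=8L$, FedSPR competes on each instance with every $L$-immune router, including one designed for that instance. No similarity between the clients' queries or libraries is assumed.

## 6 Worst-Case Federations

**Setup.** A *$G$-cohort federation* consists of $G$ cohorts of $\nu=N/G$ clients each. Clients in a cohort share a query distribution and a library. Define

$$R^*(L)=\sup_{\text{federations}}\ \inf_{L\text{-immune routers}}\ \sup_{f\in\mathcal F}R^{\rm clean}(f),$$

where the first supremum is over $G$-cohort federations with the given $N$, $K$ and $d$. Put $a=(d-2)/(d+2)$.

**Theorem 2 (worst-case frontier).** *Let $d\ge3$ and $K\ge2$. There is $C_d$ such that, whenever*

$$C_d\sqrt T\log^2(2Q)\le L\le \frac{T}{C_dN^{2/(d-2)}},$$

*we have*

$$R^*(L)=\widetilde\Theta_d\Big(N+\sqrt{NT}+\Lambda\frac TL\Big),\qquad \Lambda=\begin{cases}G\min\{K,(N/G)^a\}&\text{under inflation,}\\ N&\text{under signed corruption.}\end{cases}$$

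Appendix C derives this from Theorem 1 and the following bounds.

**Proposition 3.** *Let $d\ge3$ and $K\ge2$. Parts (a) and (b) hold for every $G$-cohort federation and every $f\in\mathcal F$.*

*(a) Under inflation, if $K\le\nu$ and $\ell\ge4\sqrt T$, then $\Gamma(f,\ell)\le GKT/\ell$.*

*(b) If $\ell\ge C_d\sqrt T$, then $\Gamma(f,\ell)\le C_dG\nu^a\log(2\nu)\,T/\ell$ under inflation, and $\Gamma(f,\ell)\le C_dNT/\ell$ under signed corruption.*

*(c) Let $0<\ell\le T/(1280\,dN^{2/(d-2)})$. Under inflation, some $G$-cohort federation and some $f$ satisfy $\Gamma(f,\ell)\ge cG\min\{K,\nu^a/d^2\}\,T/\ell$. Under signed corruption, some federation of identical two-prompt clients and some $f$ satisfy $\Gamma(f,\ell)\ge cNT/\ell$.*

**Immunity at the local rate.** Fix $d\ge3$, take $T=N^5$ with $N$ large, and let $L$ be the smallest value allowed in Theorem 2. Unaffected clients then keep the worst-case rate of learning alone, up to logarithms and factors depending on $d$. The optimal clean regret is as follows.

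| Attack | Federation | $R^*(L)/\sqrt T$, up to logarithms |
|---|---|---|
| Inflation | one cohort, $d\le6$, any $K$ | $N^{1/2}$ |
| Inflation | one cohort, $K\le\sqrt N$, any $d$ | $N^{1/2}$ |
| Inflation | one cohort, $d\ge7$, $K\ge N$ | $N^{(d-2)/(d+2)}$ |
| Inflation | $N$ cohorts, any $K\ge2$ | $N$ |
| Signed | any $G$, any $K\ge2$ | $N$ |

Here $N^{1/2}$ is the rate of an unprotected federation, and $N$ is the rate of isolated learners.

**Consequences for influence control.** In the same regime, consider any router with clean regret $\widetilde O_d(\sqrt{NT})$, whatever its weighting rule. By Theorem 1(a) and Proposition 3(c), signed corruption can force regret $\widetilde\Omega_d(\sqrt{NT})$ on a single unaffected client. For $d\ge7$ and $K\ge N$, inflation alone can force $\widetilde\Omega_d(N^{a-1/2}\sqrt T)$, even with identical clients. These attacks are mean shifts fixed in advance, as in Anonymous (2027). They are not held to a budget of $\sqrt{NT}$, so they limit extensions of that paper's guarantee without contradicting it.

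## 7 Conclusion

For affine utilities and known query distributions, the cost of protecting unaffected clients from unlimited contamination is governed by program (3). Its worst case depends on the sign of the attack, the diversity of the clients, and the size and dimension of the library.

Several questions remain. We give no efficient implementation of FedSPR, and our upper bounds do not cover unknown or adversarial query distributions. The constant in Proposition 3(b) grows rapidly with $d$. FedSPR also promises no collaborative gain during an attack, and it would be useful to know the frontier when only a few clients can be affected.

## AI Use Statement

This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked, and no experiments were run.

## A Proof of Theorem 1(a)

Fix $f$ and $n\le T$. Let $\mathbb P$ be the law of the router's observations in the first $n$ rounds, under utility $f$ with Bernoulli scores and no attack. Define the average plan

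$$p_i(P\mid q)=\frac1n\sum_{t\le n}\mathbb P(P_{t,i}=P\mid q_{t,i}=q).$$

For every function $u$ we have $\mathbb E\sum_{t\le n}u(q_{t,i},P_{t,i})=n\mathbb E_{p_i}u$. Hence $n\sum_i\Delta_i(f,p)\le R^{\rm clean}(f)$, and immunity gives $n\Delta_j(f,p)\le L$ for every $j$. It suffices to show that $p$ is $(n,8L)$-safe for $f$.

**The attack.** Take $j$ and $g$ with $nI_j(f,g;p)\le1/100$. Let the true utility be $g$, with Bernoulli clean scores, and let every client except $j$ be affected.

- Under inflation, turn each zero into a one independently with probability $(f-g)_+/(1-g)$. The observed mean is $\max\{f,g\}$.
- Under signed corruption, also turn each clean one into a zero with probability $(g-f)_+/g$. The observed mean is $f$.

Let $\mathbb P'$ be the resulting law of the observations. For means $x,y\in[1/4,3/4]$, the Bernoulli divergence is at most $(x-y)^2/(y(1-y))\le\frac{16}3(x-y)^2$. The chain rule gives

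$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\tfrac{16}3\,nI_j(f,g;p)\le\tfrac{16}{300}.$$

By Pinsker's inequality, the total variation distance is below $1/4$.

**Comparing values.** Let $Y$ be the total score of client $j$ in these rounds. Under either law, $Y$ is the sum of its conditional means given previous rounds, plus a martingale of variance at most $n/4$.

Under $\mathbb P$, each conditional mean is at most $V_j(f)$. By Chebyshev's inequality, the event $Y<nV_j(f)+\sqrt n$ has probability at least $3/4$. It therefore has probability above $1/2$ under $\mathbb P'$.

Under $\mathbb P'$, the conditional means fall short of $V_j(g)$ by nonnegative amounts. By immunity, their expected sum is at most $L$. Markov's and Chebyshev's inequalities give $Y>nV_j(g)-4L-\sqrt n$ with probability at least $1/2$.

The two events intersect, so $n(V_j(g)-V_j(f))\le4L+2\sqrt n$. Since $\mathbb E_{p_j}(f-g)\le\sqrt{I_j(f,g;p)}$,

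$$n\Delta_j(g,p)=n\big(V_j(g)-V_j(f)\big)+n\Delta_j(f,p)+n\mathbb E_{p_j}(f-g)\le 4L+2\sqrt n+L+\frac{\sqrt n}{10}\le8L.\qquad\blacksquare$$

## B Proof of Theorem 1(b)

### B.1 What the Tests Certify

**Lemma 4.** *With probability at least $1-1/Q$, the following hold for every round $t$ played before fallback.*

*(i) For every $f\in\mathcal F_t$ and every unaffected $j$,*

$$\sum_{s\le t}\mathbb E_{p_{s,j}}(\mu-f)^2\le8\beta,\qquad\sum_{s\le t}I_j(f,\mu;p_s)\le16\beta.$$

*(ii) If there is no attack, then $\mu\in\mathcal F_t$, and $S_t(f-f')\le32\beta$ for all $f,f'\in\mathcal F_t$.*

*Proof.* Fix $f$ and $h\in\mathcal H(f)$. Using the clean scores, define

$$\xi_{s,i}=h(i,q_{s,i},P_{s,i})\big(r_{s,i}-f(q_{s,i},P_{s,i})\big)-\mathbb E_{p_{s,i}}[h(\mu-f)].$$

Order these by round and then by client, revealing the adversary's moves at the end of each round. The plan is fixed before the round, so they are martingale differences. They satisfy $|\xi_{s,i}|\le1$ and have conditional variance at most $\mathbb E_{p_{s,i}}h^2$.

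Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes $\exp(\pm\frac14\sum\xi_{s,i}-\frac1{16}S_t(h))$, stopped at fallback, are supermartingales. By Ville's inequality, with probability at least $1-2\delta$ we have $|\sum\xi_{s,i}|\le S_t(h)/4+4\log(1/\delta)$ for all $t$.

The class $\mathcal F$ has a $1/Q$-net in the supremum norm of size at most $(4Q)^{d+1}$. Take a union bound over pairs $f,g$ in the net and over the $N+2$ forms of $h$. Moving $f$ and $g$ to the net changes $\sum\xi_{s,i}$ and $S_t(h)$ by $O(1)$. Thus, with probability at least $1-1/Q$,

$$\Big|\sum_{s\le t}\sum_i\xi_{s,i}\Big|\le S_t(h)/4+\beta\qquad\text{for all }t,\ f\in\mathcal F,\ h\in\mathcal H(f).\tag{5}$$

Now let $f\in\mathcal F_t$, and consider three cases:

- $h=(\mu-f)\mathbf 1[i=j]$, with $j$ unaffected;
- $h=(\mu-f)_+$, under inflation;
- $h=\mu-f$, with no attack.

In each case $h(\mu-f)=h^2$ and $h(\widetilde r-r)\ge0$. So (5) gives $Z_t(f,h)\ge\frac34S_t(h)-\beta$. Comparing with (4) yields $S_t(h)\le8\beta$.

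The first two cases prove (i). The third proves the bound on $S_t(f-f')$ in (ii). Finally, without an attack, (5) gives $Z_t(\mu,h)\le S_t(h)/4+\beta$ for every $h\in\mathcal H(\mu)$, so $\mu$ is never removed. $\blacksquare$

We work on this event, since its complement contributes at most $1$ to expected regret. Each plan is chosen before its round's queries. Hence the regret of client $j$ before fallback is the expectation of $\sum_t\Delta_j(\mu,p_t)$.

### B.2 Blocks

A block of scale $n\ge2$ is preceded by a complete block of length $An/2\ge n$, so every scale used is at most $T$. Also $\det M_t\le(1+2Q)^{d+1}$. The number of blocks is therefore at most $B=O(d\log2Q)$.

Consider a block that starts after round $t_0$ and has plan $p$. Let $f,f'\in\mathcal F_{t_0}$ have parameters $\theta,\theta'$. Since the router did not fall back, $\|\theta-\theta'\|^2_{M_{t_0}}\le4+32\beta\le36\beta$.

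The eigenvalues of $M_{t_0}^{-1}M_t$ are at least one, so $\det M_t\le2\det M_{t_0}$ implies $M_t-M_{t_0}\preceq M_{t_0}$. In that case

$$(t-t_0)\sum_i\mathbb E_{p_i}(f-f')^2\le36\beta.\tag{6}$$

This applies to every round of a complete block, and to all but the last round of any block.

### B.3 Immunity

Let $j$ be unaffected. A block of scale $1$ costs client $j$ at most $A$. Consider a block of scale $n\ge2$, with pair $(f,p)$ and length $\tau\le An$. Let $(f',p')$ be the pair of the latest complete block before it, which had scale $n/2$ and length $An/2$.

*The earlier plan was good for $j$.* The candidate sets are nested. Thus $f$ and $f'$ were both candidates at the start of the earlier block, and $f$ was still a candidate at its end. Use $(x+y)^2\le2x^2+2y^2$ and $(x+y)_+^2\le2x_+^2+2y^2$, followed by Lemma 4(i) and (6):

$$I_j(f',\mu;p')\le2I_j(f,\mu;p')+2\sum_i\mathbb E_{p'_i}(f-f')^2\le\frac{104\beta}{An/2}\le\frac1{100\,(n/2)}.$$

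Safety of $p'$ for $f'$ now gives $\Delta_j(\mu,p')\le2\ell/n$.

*The current plan promises nearly the optimal value.* By Lemma 4(i), $\mathbb E_{p'_j}(\mu-f)\le\sqrt{16\beta/(An)}\le n^{-1/2}\le\ell/n$. Taking $g=f$ in (2) gives $\Delta_j(f,p)\le\ell/n$. Therefore

$$V_j(\mu)\le\mathbb E_{p'_j}\mu+\frac{2\ell}n\le V_j(f)+\frac{3\ell}n\le\mathbb E_{p_j}f+\frac{4\ell}n.\tag{7}$$

*The promise is nearly kept.* Some candidate $f''$ survives the first $\tau-1$ rounds of the current block, because its last round was played before fallback. Apply (6) to $f,f''$ and Lemma 4(i) to $f''$. This gives

$$(\tau-1)\,\mathbb E_{p_j}(f-\mu)^2\le72\beta+16\beta=88\beta.$$

Together with (7),

$$\tau\Delta_j(\mu,p)\le4A\ell+1+\sqrt{88\beta T}=O(\beta\ell).$$

Summing over blocks and adding the regret of OFUL after fallback gives $R_j=O(B\beta\ell)=O(d^2\log^2(2Q)\,\ell)$.

### B.4 Clean Regret

Suppose there is no attack and $\Gamma=\Gamma(\mu,\ell)<\infty$. By Lemma 4(ii), $\mu$ is always a candidate and the diameter check always passes. A safe plan for $\mu$ exists at every scale, so the router never falls back.

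In a block of scale $n$ with pair $(f,p)$, Step 1 ensures

$$\sum_i\mathbb E_{p_i}f\ge\sum_iV_i(\mu)-\frac\Gamma n-\frac1T.$$

Let the block have length $\tau\le An$. Apply (6) to $f,\mu$ over its first $\tau-1$ rounds, and use the Cauchy–Schwarz inequality:

$$\tau\sum_i\Delta_i(\mu,p)\le A\Gamma+\frac\tau T+\tau\sum_i\mathbb E_{p_i}(f-\mu)\le A\Gamma+\frac\tau T+N+\sqrt{36\beta N\tau}.$$

The sum over blocks is at most $AB\Gamma+1+BN+\sqrt{36\beta BNT}$. Since $A$, $B$ and $\beta$ are all $O(d\log2Q)$, the claim follows. $\blacksquare$

## C Proofs for Section 6

For the upper bounds, fix $f$ and $n\le T$. We give all clients of a cohort the same policy, written $p$, and omit client indices. Let $g$ satisfy the premise of (2) for a client in the cohort, and put $D=g-f$. Under inflation, (1) implies

$$\mathbb E_pD^2\le\frac1n,\qquad\mathbb E_pD_+^2\le\frac1{\nu n},\tag{8}$$

whatever the other cohorts do. To prove safety, it suffices to deduce $\Delta(g,p)\le\ell/n$ from (8).

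### C.1 Small Libraries: Proposition 3(a)

Let $\gamma=\nu\ell$. For a fixed query, let $e(P)$ be the gap of prompt $P$ under $f$. Select one $f$-optimal prompt, give every other prompt probability $1/(K+\gamma e(P))$, and put the remaining mass on the selected prompt. Then $1/p(P)\le K+\gamma e(P)$ for all $P$, and the expected gap is at most $K/\gamma$.

If $P^*$ is optimal under $g$, the AM–GM inequality gives

$$D(P^*)\le\frac\gamma4\,p(P^*)D(P^*)_+^2+\frac K\gamma+e(P^*).$$

Also $g(P^*)-g(P)=D(P^*)-e(P^*)+e(P)-D(P)$. Averaging over prompts and queries and using (8),

$$\Delta(g,p)\le\frac{2K}\gamma+\frac\gamma4\mathbb E_pD_+^2+\sqrt{\mathbb E_pD^2}\le\frac2\ell+\frac\ell{4n}+\frac1{\sqrt n}\le\frac\ell n.$$

The last two steps use $K\le\nu$ and $\ell\ge4\sqrt n$. Each cohort costs at most $n\nu K/\gamma\le KT/\ell$. $\blacksquare$

### C.2 Large Libraries: Proposition 3(b)

We need a conic form of the Bronshtein–Ivanov construction, which we prove for completeness.

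**Lemma 5.** *Let $Y\subset\mathbb R^d$ be finite and nonempty, with $d\ge3$, and let $0<\delta\le1$. There are $Y_0,Y_1\subseteq Y$ with $|Y_0|\le d$ and $|Y_1|\le C_d\,\delta^{-(d-2)/2}\log(2/\delta)$ such that every linear function $h$ satisfies*

$$\max_Yh\le2\max_{Y_1}h_++\delta\max_{Y_0}|h|,$$

*where an empty maximum is zero.*

*Proof.* Let $Y_0\subseteq Y$ be a basis of $\operatorname{span}Y$ with the largest absolute determinant. Use coordinates in this basis, padded with zeros if necessary. Cramer's rule gives $Y\subset[-1,1]^d$. Moreover $h(y)=\langle u,y\rangle$, where $\|u\|_\infty\le H:=\max_{Y_0}|h|$.

*Step 1: a kernel in dimension $d-1$.* We claim that for each integer $m\ge1$, any finite nonempty $X\subset[-1,1]^{d-1}$ has a subset $X'$ of size at most $2d^2m^{d-2}$ such that

$$\max_X\langle v,\cdot\rangle\le\max_{X'}\langle v,\cdot\rangle+d/m^2\qquad\text{for all unit vectors }v.$$

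Divide each facet of $[-2,2]^{d-1}$ into $m^{d-2}$ equal cells. Project each cell center onto $\operatorname{conv}X$. By Carathéodory's theorem, each projection is a convex combination of at most $d$ points of $X$. Let $X'$ collect these points.

Given $v$, let $x$ maximize $\langle v,\cdot\rangle$ over $X$. The ray from $x$ in direction $v$ meets the boundary of the large cube at $o=x+\lambda v$, with $\lambda\ge1$. Some center $o'$ satisfies $\|o-o'\|\le2\sqrt d/m$. Its projection $x'$ satisfies $\langle o'-x',x-x'\rangle\le0$. Hence

$$\lambda\langle v,x-x'\rangle=\langle o-o',x-x'\rangle+\langle o'-x',x-x'\rangle-\|x-x'\|^2\le\frac{\|o-o'\|^2}4\le\frac d{m^2}.$$

Since $x'\in\operatorname{conv}X'$, the claim follows.

*Step 2: passing to cones.* Points with $\|y\|_\infty\le\delta/d$ already satisfy $h(y)\le\delta H$. Classify the other points by the index $k$ of a coordinate of largest magnitude, the sign of $y_k$, and the dyadic range of $|y_k|$. There are $O(d\log(2d/\delta))$ classes.

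In each class, apply Step 1 with $m=\lceil d/\sqrt\delta\rceil$ to the vectors $y/|y_k|$ with coordinate $k$ deleted. Put into $Y_1$ one preimage of each selected vector. The deleted coordinate is constant within the class, and $\|u\|\le\sqrt d\,H$. So for each $y$ in the class, some selected $s$ in the same class satisfies

$$\frac{h(y)}{|y_k|}\le\frac{h(s)}{|s_k|}+\delta H.$$

Multiply by $|y_k|\le\min\{1,2|s_k|\}$. $\blacksquare$

**The plan.** For a deterministic policy $\pi$, write $x_\pi=\mathbb E_q\phi(q,\pi(q))$. Define $f(\pi)$, $g(\pi)$ and $D(\pi)$ by the same average. Let $b$ be an $f$-optimal policy, and set

$$\varepsilon=\ell/n,\qquad w(\pi)=f(b)-f(\pi)+\varepsilon/4,\qquad y_\pi=\frac{x_\pi-x_b}{w(\pi)},\qquad\rho=\nu^{2/(d+2)}.$$

Apply Lemma 5 to $\{y_\pi\}$ with $\delta=1/\rho$. Let $\Pi_0$ and $\Pi_1$ be sets of policies representing $Y_0$ and $Y_1$. Since $\rho^{(d-2)/2}=\nu/\rho^2=\nu^a$,

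$$\kappa:=\frac{|\Pi_1|}\nu+\frac d{\rho^2}=O_d\big(\nu^{a-1}\log2\nu\big)=O_d(1).$$

Choose the constant in the hypothesis so that $\ell^2\ge3200\max\{1,\kappa\}\,T$. The policy $p$ is a mixture that assigns

- mass $100/(\nu n\,w(\pi)^2)$ to each $\pi\in\Pi_1$,
- additional mass $100/(\rho^2n\,w(\pi)^2)$ to each $\pi\in\Pi_0$, and
- the remaining mass to $b$.

Because $w\ge\varepsilon/4$, the first two kinds of mass total at most $1600\kappa n/\ell^2\le1/2$. The gap of $\pi$ is at most $w(\pi)$, so

$$\Delta(f,p)\le400\kappa/\ell\le\varepsilon/8.\tag{9}$$

**Safety.** By (8) and Jensen's inequality,

$$D(\pi)\le\frac{w(\pi)}{10}\ \text{ on }\Pi_1,\qquad|D(\pi)|\le\frac{\rho\,w(\pi)}{10}\ \text{ on }\Pi_0,\qquad|D(b)|\le\sqrt{2/n}\le\frac\varepsilon{40}.$$

The function $h(y_\pi)=(D(\pi)-D(b))/w(\pi)$ is linear in $y_\pi$, because the intercept cancels. We have $h\le1/5$ on $Y_1$ and $|h|\le\rho/5$ on $Y_0$. Lemma 5 gives $h\le3/5$ everywhere. For every $\pi$, therefore,

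$$g(\pi)-g(b)=h(y_\pi)w(\pi)-\big(f(b)-f(\pi)\big)\le\varepsilon/4.$$

Since $g(b)-\mathbb E_pg=D(b)+\Delta(f,p)-\mathbb E_pD$, we conclude that

$$\Delta(g,p)\le\frac\varepsilon4+\frac\varepsilon{40}+\frac\varepsilon8+\frac1{\sqrt n}\le\varepsilon.$$

**Cost.** By (9), each cohort costs at most $400\nu\kappa T/\ell=O_d(\nu^a\log2\nu)\,T/\ell$. Under signed corruption, treat each client as its own cohort. Then (8) holds with $\nu=1$, and the total cost is $O_d(NT/\ell)$. $\blacksquare$

### C.3 Hard Federations: Proposition 3(c)

**Construction.** Set

$$k=d-2,\qquad\eta=4\ell/T,\qquad m=\lceil\nu^{1/(k+4)}\rceil,\qquad W=m\lceil G^{1/k}\rceil.$$

Then $W\le4N^{1/k}$, and the assumption on $\ell$ gives $\eta kW^2\le1/20$.

There is a single query. The grid $\{1,\dots,W\}^k$ contains $G$ disjoint subcubes with $m$ points per side. Give each cohort $J=\min\{K-1,m^k\}$ prompts from its own subcube, together with a default prompt $b$. The features are

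$$\phi(b)=0,\qquad\phi(z)=\frac1{\sqrt3}\Big(1,\ \frac z{W\sqrt k},\ \frac{\|z\|^2}{kW^2}\Big)\in\mathbb R^d.$$

For each grid point $y$, define

$$f(b)=g_y(b)=\tfrac12,\qquad f(z)=\tfrac12-\eta,\qquad g_y(z)=\tfrac12+\eta-2\eta\|z-y\|^2.$$

These functions are affine in $\phi$, with intercept $1/2$ and slope of norm at most $\sqrt{3(4+16+4)}\,\eta kW^2<1/2$. Their values lie in $[0.4,0.6]$. Hence they belong to $\mathcal F$.

**What safety requires.** Let $p$ be $(T,\ell)$-safe for $f$. Taking $g=f$ in (2) gives $p_j(b)\ge3/4$ for every $j$. For any grid point $y$ in client $j$'s library, it follows that $T\Delta_j(g_y,p)\ge3T\eta/4>\ell$. Safety therefore forces

$$T\,I_j(f,g_y;p)>1/100.\tag{10}$$

**Inflation.** Fix a cohort, and let $U=\sum_i(1-p_i(b))$, summed over its clients. Choose a client $j$ in the cohort with $1-p_j(b)\le U/\nu$. Choose one of its grid prompts $y$ with $\sum_ip_i(y)\le U/J$. No other cohort can serve $y$.

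The difference $g_y-f$ equals $2\eta$ at $y$, vanishes at $b$, and is nonpositive at every other grid point. On this cohort's subcube its magnitude is at most $2\eta km^2$. Thus

$$I_j(f,g_y;p)\le4\eta^2U\Big(\frac{k^2m^4}\nu+\frac1J\Big).$$

By (10), the cost of the cohort is

$$T\eta U\ge\frac1{800\eta}\min\Big\{J,\frac\nu{k^2m^4}\Big\}.$$

Since $a=k/(k+4)$, we have $m^k\ge\nu^a$ and $\nu/m^4\ge\nu^a/16$. Also $K-1\ge K/2$. Summing over cohorts proves the bound for inflation.

**Signed corruption.** Give every client the same library $\{b,y\}$. Inequality (10) holds as before, and now $I_j(f,g_y;p)=4\eta^2p_j(y)$. Each client therefore costs $T\eta\,p_j(y)\ge1/(400\eta)$, so $\Gamma(f,\ell)\ge NT/(1600\ell)$. $\blacksquare$

### C.4 Proof of Theorem 2

For the upper bound, run FedSPR with $\ell=L/(Cd^2\log^2 2Q)$, where $C$ is the constant in Theorem 1(b). For sufficiently large $C_d$, this $\ell$ meets the lower bounds required in Theorem 1(b) and Proposition 3(a,b). The router is then $L$-immune. Under inflation, bound $\Gamma$ by Proposition 3(a) if $K\le\nu^a$, and by Proposition 3(b) otherwise. Under signed corruption, use Proposition 3(b).

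For the lower bound, Theorem 1(a) and Proposition 3(c) with $\ell=8L$ give $R^*(L)=\Omega_d(\Lambda T/L)$.

The other two terms follow from the standard two-point argument. Give every client two prompts, with utilities $1/2$ and $1/2\pm\eta$, where the common sign is uniformly random.

- With $\eta=1/4$, the first round costs $N/8$ in expectation.
- With $\eta=1/(10\sqrt Q)$ and Bernoulli scores, the two transcript laws have divergence at most $\frac{16}3\cdot4\eta^2Q<1/2$. Their total variation distance is below $1/2$, so the expected regret is at least $\eta Q/4$.

Such a federation can be split into $G$ identical cohorts. Thus $R^*(L)$ is at least a constant multiple of each of the three terms, and hence of their sum. $\blacksquare$
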